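# On the Consistency of Nonparametric Ordinal Classification: A Proof by One-Sided Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kotłowski and Słowiński showed that two methods of learning with monotonicity constraints, the plug-in method and the direct method, are strongly consistent whenever the attributes have a joint density. We give a short, self-contained proof of this theorem. Spreading each training point over a small cube below it can only decrease the average of a monotone function. The estimation errors of all monotone functions are therefore bounded at once by the errors of finitely many density estimates, and no covering or counting argument is needed. The proof treats both methods together, and for the direct method it allows every monotone loss function. We also give short proofs of two accompanying results: the characterization of losses with a monotone Bayes classifier, and the coincidence of the two methods under the linear loss.

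**Index Terms**—Ordinal classification, monotonicity constraints, isotonic regression, isotonic classification, strong consistency, uniform law of large numbers

## 1 Introduction

In many prediction problems, the direction in which each attribute acts is known before any data are seen. Other things being equal, a higher income should not lower a credit rating, and a more severe symptom should not lead to a milder diagnosis. Kotłowski and Słowiński [1] built a statistical theory of learning from such knowledge alone. Its main statistical guarantee is that, when the attributes have a density, learning in the class of *all* monotone functions attains the Bayes risk in the limit [1, Lemma 2 and Theorems 12 and 13]. This is the theorem we prove.

The difficulty is that, with two or more attributes, the class has infinite Vapnik-Chervonenkis (VC) dimension. There are two established ways around it.¹ One shows that upper sets cut out subexponentially many subsets of a random sample, and then applies a VC-type inequality [2, Section 13.4]. The other is bracketing, which goes back to Blum [3] and DeHardt [4], and it gives the simplest earlier proof known to us. One restricts the distribution to a large cube, lays a grid on it, and counts the cells that the boundary of an upper set can meet. Absolute continuity turns this count into a small probability. Each upper set is then enclosed between two of finitely many unions of cells, and the result is transferred from sets to functions. Later work weakened the density assumption in the resulting uniform law [5], [6], and obtained entropy bounds [7], rates [8], and uniform consistency [9] under further assumptions. Counting boundary cells is also the basis of the learning algorithms of [10].

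The contribution of this paper is to replace that construction by a single inequality, (5) below. We smooth the sample with a kernel supported in one orthant. By monotonicity, the error caused by smoothing the sample has a known sign, so its size never has to be estimated. Beyond elementary inequalities, we use only the strong law of large numbers for Bernoulli variables, Fubini's theorem, dominated convergence, and continuity of translation in $L_1$.

We have not seen this proof of the uniform law elsewhere, but the law itself (Lemma 1) is essentially that of [3], [4], and the other ingredients are classical. The passage from pointwise to $L_1$ convergence of density estimates is the argument of Scheffé and Glick, see [11]. The steps from a uniform law to risk bounds are standard [2]. A related device, replacing an empirical distribution by one that is stochastically comparable to the true distribution, is used for product distributions in [12], [13].

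Sections 3 to 5 contain the proof of the theorem. Section 6, on which that proof does not depend, treats the two structural results of [1].

¹ The consistency proofs of [1] are in an online supplement, which we have not consulted. Our comparison is with the two routes described here.

## 2 Problem Statement

Let $(x,y)$ be a random pair with distribution $P$, where $x\in\mathcal X=\mathbb R^m$ and $y\in\mathcal Y=\{1,\dots,K\}$. The training set $D$ consists of the first $n$ terms of an i.i.d. sequence $(x_i,y_i)$ drawn from $P$. We write $\mathbb E_n$ for the average over $D$, and $\mathbb E$ for the expectation over $(x,y)$ with $D$ held fixed. The dependence of estimators on $n$ is suppressed, and $t_+=\max\{t,0\}$.

Let $\succeq$ be the coordinatewise order. A function $f$ is *monotone* if $x\succeq x'$ implies $f(x)\ge f(x')$.² A vector $\mathbf v\in\mathbb R^n$ is *monotone* if $x_i\succeq x_j$ implies $v_i\ge v_j$. The distribution $P$ is *monotonically constrained* if every function
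$$\eta_k(x)=P(y\ge k\mid x)$$
is monotone.

A *loss function* is any map $L:\mathcal Y^2\to[0,M]$, where $M>0$. A classifier $h$ has risk $L(h)=\mathbb E L(y,h(x))$ and empirical risk $L_D(h)=\mathbb E_nL(y,h(x))$. The *Bayes classifier* $h^*(x)$ is the smallest label $k$ minimizing
$$R(k\mid x)=\sum_y L(y,k)P(y\mid x),$$
and $L^*=L(h^*)$.

We call a loss *V-shaped* if, for each $y$, the value $L(y,k)$ is zero exactly at $k=y$ and does not decrease as $k$ moves away from $y$ in either direction. A V-shaped loss is *monotone* if, for $k=2,\dots,K$,
$$\delta(y,k):=L(y,k)-L(y,k-1)\quad\text{is nonincreasing in }y. \tag{1}$$
An example is the *linear loss* $L(y,k)=\alpha(k-y)_++(1-\alpha)(y-k)_+$ with $0<\alpha<1$, for which
$$\delta(y,k)=\alpha-1_{y\ge k}. \tag{2}$$

The *plug-in method* starts from the vectors $\mathbf z_k$ with entries $z_{ik}=1_{y_i\ge k}$, $k=2,\dots,K$. The *isotonic regression* $\hat{\mathbf q}_k$ is the monotone vector closest to $\mathbf z_k$ in the Euclidean norm. Its entries lie in $[0,1]$, since otherwise clipping would bring it closer. A *valid extension* of it is any monotone $\hat q_k:\mathcal X\to[0,1]$ with $\hat q_k(x_i)=\hat q_{ik}$ for all $i$. With $\hat q_1=1$, $\hat q_{K+1}=0$, and $\hat p_y=\hat q_y-\hat q_{y+1}$, a plug-in classifier is any measurable choice of
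$$\hat h(x)\in\arg\min_k\sum_y L(y,k)\hat p_y(x). \tag{3}$$

The *direct method* starts from an *isotonic classification*, that is, a monotone vector $\hat{\mathbf d}\in\mathcal Y^n$ minimizing $\sum_iL(y_i,d_i)$. It returns any monotone $\hat h:\mathcal X\to\mathcal Y$ with $\hat h(x_i)=\hat d_i$ for all $i$, again called a valid extension.

**Theorem 1.** *Let $P$ be monotonically constrained, and let $x$ have a density with respect to the Lebesgue measure. With probability one, for all choices of minimizers and valid extensions, the following hold as $n\to\infty$:*

1. *$\mathbb E(\hat q_k(x)-\eta_k(x))^2\to0$ for $k=2,\dots,K$.*
2. *For the plug-in method with any loss function, $L(\hat h)\to L^*$.*
3. *For the direct method with any monotone loss function, $L(\hat h)\to L^*$.*

Parts 1 and 2 are Lemma 2 and Theorem 13 of [1]. Part 3 contains Theorem 12 of [1], which is the case of the linear loss.

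² Monotone functions are Lebesgue measurable, so all risks below are defined. Indeed, the boundary of $\{f>c\}$ is closed and meets each line of direction $(1,\dots,1)$ at most once, so it is null by Fubini's theorem.

## 3 Monotonicity Constraints

In this section, we show that empirical averages of monotone functions converge uniformly, and that the Bayes classifier is among these functions when the loss is monotone.

### 3.1 One-Sided Smoothing

Let $\mathcal F$ consist of all $\varphi:\mathcal X\times\mathcal Y\to[0,1]$ such that, for each label $k$, either $\varphi(\cdot,k)$ or $-\varphi(\cdot,k)$ is monotone. Define
$$\Delta_n=\sup_{\varphi\in\mathcal F}|\mathbb E\varphi-\mathbb E_n\varphi|. \tag{4}$$

**Lemma 1.** *If $x$ has a density, then $\Delta_n\to0$ with probability one.*

**Proof.** Let $g_k$ be the density of the measure $A\mapsto P(x\in A,\,y=k)$. Fix $\epsilon>0$. For each of the two cubes $C=\pm[0,\epsilon]^m$, put
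$$\hat g_{k,C}(t)=\frac{\#\{i\le n:\ y_i=k,\ x_i\in t+C\}}{n\epsilon^m}.$$
Given $\varphi\in\mathcal F$ and $k$, one of the two cubes satisfies $\varphi(t,k)\le\varphi(x,k)$ whenever $x\in t+C$. Take $x=x_i$, average over $t\in x_i-C$, and sum over the points with label $k$:
$$\int\varphi(t,k)\,\hat g_{k,C}(t)\,dt\le\frac1n\sum_{i:\,y_i=k}\varphi(x_i,k). \tag{5}$$
Since $\mathbb E\varphi=\sum_k\int\varphi(t,k)g_k(t)\,dt$ and $0\le\varphi\le1$, it follows that
$$\mathbb E\varphi-\mathbb E_n\varphi\le\sum_{k,C}\int(g_k-\hat g_{k,C})_+ . \tag{6}$$
The right-hand side has $2K$ terms and does not involve $\varphi$. As $1-\varphi\in\mathcal F$, it is an upper bound on $\Delta_n$.

Consider one term, and drop the indices. For each $t$, the strong law of large numbers gives, almost surely,
$$\hat g(t)\to\bar g(t):=\epsilon^{-m}\int_Cg(t+u)\,du.$$
By Fubini's theorem, almost surely this convergence holds for almost every $t$. Since $0\le(g-\hat g)_+\le g$, dominated convergence yields, almost surely,
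$$\int(g-\hat g)_+\ \to\ \int(g-\bar g)_+\ \le\ \sup_{u\in C}\int|g(t)-g(t+u)|\,dt.$$
The last expression tends to zero with $\epsilon$, by continuity of translation in $L_1$. Taking $\epsilon=1,\frac12,\frac13,\dots$ completes the proof. □

This is the only probabilistic step. The bounds in Sections 4 and 5 hold for every training set and every choice of minimizers and extensions.

### 3.2 Monotone Bayes Classifier

The next lemma is needed only for the direct method. It is one half of [1, Theorem 1], and we prove it by the usual argument of decreasing differences [14].

**Lemma 2.** *If the loss is monotone and $P$ is monotonically constrained, then $h^*$ is monotone.*

**Proof.** Summation by parts gives
$$R(k\mid x)-R(k-1\mid x)=\delta(1,k)+\sum_{j=2}^K\big(\delta(j,k)-\delta(j-1,k)\big)\eta_j(x).$$
By (1), this is nonincreasing in $x$. Hence so is $R(l\mid x)-R(k\mid x)$ for all $k<l$. Let $x\succeq x'$ and $l=h^*(x')$. For every $k<l$, the latter difference is negative at $x'$, and therefore also at $x$. Thus $h^*(x)\ge l$. □

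## 4 The Plug-in Approach

We first bound the error of each isotonic regression, and then the risk of the classifier built from them.

### 4.1 Isotonic Regression

**Proof of Theorem 1, part 1.** Fix $k$ and let $z=1_{y\ge k}$. For any monotone $q:\mathcal X\to[0,1]$, the function $(z-q(x))^2$ belongs to $\mathcal F$, since for fixed $y$ it equals $q^2$ or $(1-q)^2$. Both $\hat q_k$ and $\eta_k$ are monotone, and $\mathbb E_n(z-\hat q_k)^2\le\mathbb E_n(z-\eta_k)^2$ by the definition of isotonic regression. Using $\mathbb E[z\mid x]=\eta_k(x)$ and then (4), we obtain
$$\mathbb E(\hat q_k-\eta_k)^2=\mathbb E(z-\hat q_k)^2-\mathbb E(z-\eta_k)^2\le2\Delta_n, \tag{7}$$
which tends to zero by Lemma 1. □

### 4.2 Multiclass Problem

**Proof of Theorem 1, part 2.** Fix $x$ and let $c_y=L(y,\hat h(x))-L(y,h^*(x))$. Then $|c_y|\le M$, and $\sum_yc_y\hat p_y(x)\le0$ by (3). Since $P(y\mid x)=\eta_y(x)-\eta_{y+1}(x)$, with $\eta_1=1$ and $\eta_{K+1}=0$,
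$$\sum_yc_yP(y\mid x)\le\sum_yc_y\big(P(y\mid x)-\hat p_y(x)\big)\le2M\sum_{k=2}^K|\hat q_k(x)-\eta_k(x)|.$$
Take the expectation over $x$. The Cauchy-Schwarz inequality and (7) give
$$0\le L(\hat h)-L^*\le2M(K-1)\sqrt{2\Delta_n}\to0.\qquad\square$$

## 5 The Direct Method

Here Lemma 1 applies to the loss itself, once the two arms of the V are separated.

**Proof of Theorem 1, part 3.** For any monotone classifier $h$, write
$$L(y,h(x))=L\big(y,\max\{h(x),y\}\big)+L\big(y,\min\{h(x),y\}\big).$$
For fixed $y$, the first term is nondecreasing in $x$ and the second is nonincreasing. After division by $M$, both belong to $\mathcal F$, so $|L(h)-L_D(h)|\le2M\Delta_n$. By Lemma 2, $h^*$ is monotone, and hence $L_D(\hat h)\le L_D(h^*)$. Therefore
$$0\le L(\hat h)-L^*\le4M\Delta_n\to0.\qquad\square$$

This completes the proof of Theorem 1.

## 6 Structure of the Optimal Classifiers

We now turn to the two structural results of [1]. Neither involves a density, and in this section, as in Lemma 2, $\mathcal X$ may be any partially ordered set.

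### 6.1 Monotone Loss Functions

Condition (1) cannot be weakened in Lemma 2. To see this, we make two adjacent labels nearly tie and then move a little probability upward.

**Theorem 2 [1, Theorem 1].** *Let the loss be V-shaped, and let $\mathcal X$ contain distinct points $x''\succeq x'$. Then $h^*$ is monotone for all monotonically constrained distributions if and only if (1) holds.*

**Proof.** Sufficiency is Lemma 2. Suppose that $\delta(j,k)<c<\delta(j+1,k)$ for some $j$, $k$, and $c$. Let $\lambda>0$ be the smallest off-diagonal value of $L$. Since $\delta(k-1,k)>0>\delta(k,k)$, there are $a,b>M/\lambda$ with
$$a\,\delta(k-1,k)+b\,\delta(k,k)=-c.$$
For $s\in\{j,j+1\}$, let $Q_s$ be the distribution proportional to $ae_{k-1}+be_k+e_s$, where $e_l$ is the unit mass at $l$. Under $Q_s$, the expected loss of label $l$ is proportional to
$$r_s(l)=aL(k-1,l)+bL(k,l)+L(s,l).$$
The V shape gives $r_s(l)-r_s(k-1)\ge a\lambda-M>0$ for $l<k-1$, and $r_s(l)-r_s(k)\ge b\lambda-M>0$ for $l>k$. Moreover, $r_s(k)-r_s(k-1)=\delta(s,k)-c$. So the unique best label is $k$ under $Q_j$, and $k-1$ under $Q_{j+1}$.

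Let $x$ be uniform on $\{x',x''\}$. Set $P(\cdot\mid x)=Q_{j+1}$ for $x\succeq x''$, and $P(\cdot\mid x)=Q_j$ otherwise. This distribution is monotonically constrained, because $Q_{j+1}$ arises from $Q_j$ by moving mass upward. Yet $h^*(x'')<h^*(x')$. □

### 6.2 Linear Isotonic Classification

Under the linear loss, the direct method can be solved by thresholding the isotonic regressions. Threshold properties of this kind are classical [15], and general versions are given in [9], [16]. We need neither the min-max formula nor the level set theorem quoted in [1], only the first-order condition for a projection:
$$\hat{\mathbf q}_k+\epsilon\mathbf v\text{ is monotone for some }\epsilon>0\ \Longrightarrow\ \langle\mathbf z_k-\hat{\mathbf q}_k,\mathbf v\rangle\le0. \tag{8}$$
Indeed, monotone vectors form a convex cone, so all smaller $\epsilon>0$ are feasible too, and the squared distance to $\mathbf z_k$ must have a nonnegative derivative at $\epsilon=0$.

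**Theorem 3 [1, Theorems 5, 8, and 10].** *We have $\hat{\mathbf q}_2\ge\dots\ge\hat{\mathbf q}_K$ entrywise. Under the linear loss, the vectors with entries*
$$\hat d_{*i}=1+\sum_{k=2}^K1_{\hat q_{ik}>\alpha},\qquad\hat d_i^*=1+\sum_{k=2}^K1_{\hat q_{ik}\ge\alpha}$$
*are isotonic classifications, and every isotonic classification lies between them.*

**Proof.** Let $\mathbf v=(\hat{\mathbf q}_{k+1}-\hat{\mathbf q}_k)_+$. The vectors $\hat{\mathbf q}_k+\mathbf v$ and $\hat{\mathbf q}_{k+1}-\mathbf v$ are the entrywise maximum and minimum of two monotone vectors, so they are monotone. Adding the two instances of (8) gives
$$\|\mathbf v\|^2=\langle\hat{\mathbf q}_{k+1}-\hat{\mathbf q}_k,\mathbf v\rangle\le\langle\mathbf z_{k+1}-\mathbf z_k,\mathbf v\rangle\le0,$$
which proves the first claim.

Let $\hat{\mathbf d}$ be either of the monotone vectors $\hat{\mathbf d}_*$ and $\hat{\mathbf d}^*$, and put $a_{ik}=1_{\hat d_i\ge k}$. By the first claim, $a_{ik}$ equals $1_{\hat q_{ik}>\alpha}$ or $1_{\hat q_{ik}\ge\alpha}$, respectively. Let $\mathbf d\in\mathcal Y^n$ be any monotone vector, and put $b_{ik}=1_{d_i\ge k}$.

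The entries of $\hat{\mathbf q}_k$ with $a_{ik}=1$ are strictly larger than the others, so $\hat{\mathbf q}_k-\epsilon\mathbf a_k$ is monotone for small $\epsilon>0$. It remains monotone after adding $\epsilon\mathbf b_k$. Thus (8) applies to $\mathbf v=\mathbf b_k-\mathbf a_k$, and together with (2) it gives
$$\begin{aligned}\sum_i\big(L(y_i,d_i)-L(y_i,\hat d_i)\big)&=\sum_{i,k}(\alpha-z_{ik})(b_{ik}-a_{ik})\\&\ge\sum_{i,k}(\alpha-\hat q_{ik})(b_{ik}-a_{ik})\\&=\sum_{i,k}|\alpha-\hat q_{ik}|\,|b_{ik}-a_{ik}|,\end{aligned}$$
where $k$ runs from $2$ to $K$. Hence $\hat{\mathbf d}$ is optimal. If $\mathbf d$ is also optimal, then $b_{ik}=a_{ik}$ whenever $\hat q_{ik}\ne\alpha$, so $1_{\hat q_{ik}>\alpha}\le b_{ik}\le1_{\hat q_{ik}\ge\alpha}$. Summing over $k$ yields $\hat d_{*i}\le d_i\le\hat d_i^*$. □

## 7 Conclusions

We proved the strong consistency of nonparametric classification with monotonicity constraints under the assumptions of [1]. The density may be unbounded and may have unbounded support, the class probabilities may be discontinuous, and the extension beyond the training set may be any valid one. For the direct method, the result covers every V-shaped loss that guarantees a monotone Bayes classifier.

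The size of the class of monotone functions is never measured. One-sided smoothing removes the function from the bound (6) before any limit is taken, and what remains is the law of large numbers for the count of sample points in a cube.
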